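# Directed Network Design with Orientation Constraints at Optimal Cost and Polylogarithmic Additive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider directed network design with orientation constraints, asymmetric costs, and an integer-valued crossing supermodular requirement function $f$. Khanna, Naor and Shepherd showed how to satisfy $f-1$ at $2k$ times the optimal fractional cost, where $k$ is the largest requirement. Singh and Végh showed that the integrality gap is unbounded if $f$ must be met exactly. We prove that a polylogarithmic additive loss removes the gap altogether. Given standard oracle access to $f$, any fractional solution can be rounded in polynomial time, with no increase in cost and no violation of the orientation constraints, so that every cut falls short of its requirement by $O(\log^9 N)$. Here $N$ is the number of vertices plus the number of arcs. The loss does not depend on $f$. One consequence is a $(1+O(\log^9 n)/k)$-approximation for the minimum cost $k$-arc-connected spanning multi-subgraph of an $n$-vertex digraph with nonnegative costs.

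## 1 Introduction

Suppose that each edge of a network can be installed in either of two directions, at a price that depends on the direction. We must decide which edges to buy and how to orient them. Khanna, Naor and Shepherd [9] formulated this as follows.

INPUT: A digraph $D=(V,A)$ with costs $c$, a requirement function $f$ on a family $\mathcal F$ of subsets of $V$, a collection $\mathcal E$ of disjoint pairs $\{a,a^-\}$ of opposite arcs, and nonnegative integer bounds $l,u$.

GOAL: Solve the integer program

$$(I)\qquad \min\ cx$$
$$x(\delta^+(S))\ge f(S)\qquad (S\in\mathcal F)\tag{1}$$
$$l_{a,a^-}\le x_a+x_{a^-}\le u_{a,a^-}\qquad(\{a,a^-\}\in\mathcal E)\tag{2}$$
$$l_a\le x_a\le u_a,\quad x_a\in\mathbb Z\qquad(a\in A).\tag{3}$$

The inequalities (2) are the *orientation constraints*. We assume that $f$ is crossing supermodular. The main example is $f\equiv k$ on all nonempty proper subsets, which asks for a $k$-arc-connected digraph.

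For intersecting supermodular $f$, the linear relaxation of $(I)$ is integral. This is due to Frank [4] when $\mathcal E=\emptyset$, and to [9] in general. For crossing supermodular $f$ and $\mathcal E=\emptyset$, two such solutions give a 2-approximation [14]. With orientation constraints the two solutions may disagree on the direction of an edge. Khanna, Naor and Shepherd gave a 4-approximation for strong connectivity. For general $f$ they satisfied $f-1$ at $2\max f$ times the fractional optimum, and they conjectured that the relaxation can be rounded within a constant factor. Singh and Végh [17] refuted this: for every $k\ge2$, the integrality gap for $k$-arc-connectivity is $\Omega(|V|)$.

### 1.1 Our Problems

These results leave open how much of the requirement must be given up before the relaxation predicts the cost correctly.

For undirected $k$-edge-connectivity the answer is an additive constant. Hershkowitz, Klein and Zenklusen [7] round a fractional solution to a $(k-10)$-edge-connected subgraph of no greater cost, and the constant was later reduced [10, 15]. These arguments use the symmetry of undirected cuts. For digraphs, ratios $1+O(1/k)$ are known for unit costs without orientation constraints [6, 11]. We know of no published analogue of [7] for digraphs with general costs, even when $\mathcal E=\emptyset$.

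### 1.2 Our Results

Let $N=|V|+|A|$. The oracle model is described in Section 2.

**Theorem 1** *There is an integer $\Delta=O(\log^9N)$, depending only on $N$, with the following property. Let $f$ be integer-valued and crossing supermodular on a crossing family $\mathcal F$, let $c\in\mathbb Q^A$, and let $x\in\mathbb Q^A_{\ge0}$ satisfy (1). In deterministic oracle-polynomial time we can find $z\in\mathbb Z^A$ such that*

1. *$cz\le cx$;*
2. *$z(\delta^+(S))\ge f(S)-\Delta$ for every $S\in\mathcal F$;*
3. *each $z_a$ is the floor or ceiling of $x_a$, and for each pair in $\mathcal E$, $z_a+z_{a^-}$ is the floor or ceiling of $x_a+x_{a^-}$.*

If $x$ is feasible for the relaxation of $(I)$, then $z$ satisfies (2) and (3) exactly. Thus we can select and orient a $(k-\Delta)$-arc-connected subgraph at no more than the fractional cost of $k$-arc-connectivity. By [17], some loss is unavoidable.

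**Corollary 2** *Suppose that costs are nonnegative, there are no orientation constraints, and arcs may be bought repeatedly. Then minimum cost $k$-arc-connectivity on $n$ vertices has a $(1+O(\log^9n)/k)$-approximation algorithm, relative to its cut relaxation.*

**Proof:** Keep only the cheapest arc among parallel ones, so that $N\le n^2$. Apply Theorem 1 to $1+\Delta/k$ times a fractional optimum, with $f\equiv k+\Delta$. □

The proof of Theorem 1 moves the fractional point and splits the instance whenever a cut becomes tight. The tight cuts form a tree. Their equations would be network equations, except that an arc crossing a cut in the wrong direction contributes $0$ instead of $-1$. We therefore break each arc at such cuts into separate variables (Section 3). A discrepancy argument keeps these variables close to one another (Section 5).

A cut that crosses many tight cuts could still collect an error from each of them. To prevent this, we lower the requirement of a set by an amount that grows logarithmically with its size (Section 4). This restricts the way in which a most violated cut can cross the tree, and only logarithmically many errors survive (Section 6).

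Splitting at a tight cut is a classical device, used recently for rounding by Belgi and Nutov [3]. We also use bit-by-bit rounding [13], the release of equations with small support [2], pessimistic estimators [16], and walks guided by exponential potentials [1, 12].

## 2 Preliminaries

A family $\mathcal F$ of nonempty proper subsets of $V$ is *crossing* if $S\cap T,S\cup T\in\mathcal F$ whenever $S,T\in\mathcal F$, $S\cap T\ne\emptyset$ and $S\cup T\ne V$. A function $f:\mathcal F\to\mathbb Z$ is *crossing supermodular* if $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$ for all such pairs, including those with nonpositive values. We put $f=-\infty$ outside $\mathcal F$.

We assume a value oracle for $f$. We also assume that each ring family $\{S\in\mathcal F:u\in S,\ v\notin S\}$ is given by its preorder, which is automatic when $\mathcal F$ contains all nonempty proper subsets. Submodular functions can then be minimized over these families in polynomial time [5].

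An *item* is an ordered pair $(u,v)$ designated as an *arc* or a *signed arc*. Its coefficient on $S$ is $1$ if it leaves $S$. A signed arc has coefficient $-1$ if it enters $S$. All other coefficients are $0$. For a vector $y$ indexed by items, $y[S]$ denotes the resulting linear form.

**Theorem 3** *Let $g$ be integer-valued and crossing supermodular on a crossing family over $n$ vertices. Suppose that there are $m$ items and that $y\in(0,1)^m$ satisfies $y[S]\ge g(S)$ for all $S$. For any costs $c$, we can find in oracle-polynomial time $z\in\{0,1\}^m$ with $cz\le cy$ and $z[S]\ge g(S)-\Delta_0$ for all $S$, where $\Delta_0=O(\log^9(n+m))$.*

**Proof of Theorem 1 from Theorem 3:** Let $J=\lceil\log_2|A|\rceil$. Round $2^Jx$ to an integer vector $z^J$ of no greater cost, taking each coordinate and each pair sum to its floor or ceiling. These bounds define an integral polytope, so this is possible. Then $z^J$ covers $2^Jf-D_J$, where $D_J=|A|$.

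Suppose that $z^j$ covers $2^jf-D_j$, and consider $z^j/2$. If both arcs of a pair are fractional, write their fractional parts as $y_a$ and $1-y_a$. They contribute one copy of $a^-$ and a signed arc of value $y_a$. Every other fractional arc becomes an item of the first kind. Subtract the cut function of all the integer parts from $2^{j-1}f-\lceil D_j/2\rceil$. The result is crossing supermodular.

Theorem 3 now gives $z^{j-1}$, with $D_{j-1}=\lceil D_j/2\rceil+\Delta_0$. Hence $D_0\le2\Delta_0+2$. Each stage rounds coordinates and pair sums to a floor or ceiling, so $z^0$ is as required. □

The rest of the paper proves Theorem 3. Put $\ell=\lceil\log_2 12(n+m)\rceil$ and fix $r\in V$. A *cut* is a pair $(U,\tau)$ with $\emptyset\ne U\subseteq V-r$ and $\tau\in\{+,-\}$. Its *source side* is $U$ if $\tau=+$, and $V\setminus U$ otherwise. We evaluate set functions on the source side. Crossing supermodularity gives

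$$g(U,\tau)+g(X,\tau)\le g(U\cap X,\tau)+g(U\cup X,\tau)\quad\text{if }U\cap X\neq\emptyset,\tag{4}$$
$$g(U,\tau)+g(X,-\tau)\le g(U\setminus X,\tau)+g(X\setminus U,-\tau)\quad\text{if }U\setminus X,\ X\setminus U\ne\emptyset.\tag{5}$$

Reversing all items and complementing all sets exchanges the two signs. Our construction is symmetric under this operation.

## 3 The Decomposition

We maintain a rooted tree of *nodes* and *links*, initially a single node. Each link $e$ carries a cut $(X_e,\tau_e)$, and the sets $X_e$ form a laminar family represented by the tree. A set will carry at most three links, at most two of them with the same sign. So there are at most $6n$ links.

For a node $\nu$, let $X_\nu$ be the set of the link above it, or $V$ at the root. The *parts* of $\nu$ are the sets of its child links and the remaining single vertices of $X_\nu$. Those vertices are *located* at $\nu$. The *branches* of $\nu$ are its parts together with $V\setminus X_\nu$. A *cut of $\nu$* is a cut whose set is a union of parts. Inserting a link for such a cut splits $\nu$ into two nodes.

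An item follows the tree path from its tail to its head. At each node of the path it comes from one branch and goes to another. It traverses a link *forward* if it leaves the source side, and *backward* otherwise. So an arc traverses backward the negative links on its way up and the positive links on its way down. Deleting these links breaks its path into *segments*. The *top segment* is the one containing the highest node. Signed arcs are never broken.

**Spines and chips.** The *class* of $e$ is $\lfloor\log_{4/3}|X_e|\rfloor$. Nested links with the same sign and class belong to the same *spine*. Each spine is a chain, and an insertion never joins two spines. The links of a spine divide the tree into *zones*: one below the lowest link, one between each two consecutive links, and an outer zone. The size of a zone is the number of vertices located in it.

A new link splits a zone $Z$ of its spine, where a new spine starts with only its outer zone. One side keeps the name $Z$. This is the outer side if $Z$ is the outer zone, and the larger side otherwise. The other side is a new zone.

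We call the region occupied by a new zone at its birth a *chip*. It is a *lower* or *upper chip of $Z$*, according to its position. A chip has one or two boundary links. It keeps them permanently, although the zone born there may later shrink.

**Variables.** There are four kinds of variables.

- Each signed arc has one variable.
- Each arc has a sequence of *pieces*, initially one. A piece represents one segment or is *empty*. Consecutive pieces meet at a *joint*.
- Each zone has a *pool*. It represents, within that zone, the segments of all arcs that traverse backward both boundary links of its chip. If there are no such arcs, its value is zero.
- Each link $e$ has a *level* $t_e$. Consecutive links of one sign along a vertical path may share a level variable.

When a chip $Y$ is cut from $Z$, we update the pieces and pools as follows.

1. Let $P(Y)$ be the set of arcs that traverse both boundary links of $Y$ backward and are not in the pool of $Z$. Shorten their pieces to the part remaining in $Z$. The new pool starts at the sum of these pieces and the pool of $Z$.
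2. An arc that traverses exactly one boundary link of $Y$ backward has exactly one end in $Y$. Take its piece adjacent to that link on the side of $Y$, and replace it by two pieces of the same value with a joint between them. The *inner* piece represents the part of the segment in $Y$. The *outer* piece represents the rest, and is empty if the boundary link is an old one.

The new joint is a *tail joint* or a *head joint*, according to which end of the arc lies in $Y$. The joints created at the lower and upper boundary of $Y$ form two *bundles*, $\mathrm{low}(Y)$ and $\mathrm{up}(Y)$. Each zone keeps four *lists*, in order of creation: the lower and the upper bundles of its lower chips, and likewise for its upper chips.

View each variable as an edge joining the two ends of its tree path. For a level, this path traverses its links forward. An empty piece is a loop at an extra node $*$. A joint pairs the head end of one piece with the tail end of the next.

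**Lemma 4**

*(a) Each node lies in $O(\ell^2)$ chips.*

*(b) Along each arc, all tail joints precede all head joints. We call the piece between these two groups the* real *piece.*

*(c) For each list, there are $O(\ell^2)$ bundles that contain every joint lying between a joint of the list and the real piece of its arc.*

*(d) Apart from ends at $*$, the inner ends at the joints of a bundle lie at one node, and the outer ends at the joints of a list lie at one node.*

**Proof:** (a) For a fixed sign and class, the chips containing a node belong to one spine and are nested. Their sizes at least halve at each step, and a zone of size zero is never split. There are $O(\ell)$ classes.

(b) For joints at the same link, the claim follows from the construction. Suppose that a head joint occurs at an earlier link than a tail joint. If the links have the same sign, the two chips belong to one spine and overlap without being nested, which is impossible. Otherwise the first link is negative, with set $E$, and the second is positive, with set $O$. Then $O$ lies in the chip whose lower boundary is $E$, so $|O|<|E|/3$. Symmetrically $|E|<|O|/3$, a contradiction.

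(c) By symmetry, consider two tail joints of one arc. We show that the chip of the later joint contains every chip in the list of the earlier one. The claim then follows from (a).

If the chips belong to one spine, they are nested and the later joint belongs to the older chip, so this is clear. Two positive chips with tail joints of the same arc do belong to one spine: both lower boundaries contain the head and not the tail, and both upper boundaries contain both ends.

If the chips are negative and have different classes, the whole spine of the lower class lies in the other chip. Finally, let one chip be negative with upper boundary $E$, and the other positive with lower boundary $O$. Then $E$ lies in the positive chip, so $|E|<|O|/3$. Every set on the spine of $E$ is therefore smaller than $O$, and that whole spine lies in the positive chip. In both cases the containing chip has the later joint.

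(d) The two update rules preserve the following statements. The inner piece at a joint of a lower (upper) bundle is empty or ends at the current lower (upper) boundary of the zone born with that bundle. The outer piece at a joint of a lower (upper) chip of $Z$ is empty or ends at the current lower (upper) boundary of $Z$. □

The *real vector* $z$ consists of the real pieces and the signed arcs. A *block* is an interval of positions $i2^h+1,\dots,(i+1)2^h$ in a list. It is *complete* once all these bundles exist. For a suitable $\beta=\Theta(\ell^4)$ we shall maintain two invariants.

**(A)** In each bundle, the sum of $|\text{inner value}-\text{outer value}|$ is at most $\beta$.

**(B)** In each complete block, the sum of the outer values has changed by at most $\beta$ since completion.

The *error* of a piece is its distance from the real value of its arc. The error of a pool is its distance from the sum of the real values of its arcs.

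**Lemma 5** *If (A) and (B) have held so far, then the pieces and pools whose paths contain a given node have total error at most $\lambda$, for some $\lambda=\Theta(\ell^3\beta)$.*

**Proof:** If a joint separates a piece from the real piece, its chip contains the path of that piece. By (A) and Lemma 4(a), the pieces at a node therefore have total error $O(\ell^2\beta)$.

Let $Y_1,Y_2,\dots$ be the lower chips of $Z$. Let $\mathrm{low}(Z)$ be the lower bundle created at the birth of $Z$, if there is one. As incidence vectors of arc sets,

$$P(Y_j)=\mathrm{low}(Z)+\sum_{i<j}\mathrm{up}(Y_i)-\sum_{i\le j}\mathrm{low}(Y_i).$$

The symmetric identity holds for upper chips. The right side consists of $O(\ell)$ blocks from three lists, all complete at the birth of $Y_j$. By (B), (A) and Lemma 4(c), the sum of the real values on $P(Y_j)$ changes by $O(\ell^2\beta)$ after that time.

The algorithm freezes a variable as soon as it is an integer, so a pool moves by less than 1 after its birth. Hence each generation of chips adds $O(\ell^2\beta)$ to the error of a pool, and there are $O(\ell)$ generations. At most one pool of each sign passes through a node. □

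## 4 The Rounding Algorithm

The *load* of a cut of $\nu$ is the sum of the pieces and pools that pass at $\nu$ from its source side to the other side, plus the contribution of the signed arcs. Its *local slack* $\sigma_\nu(U,\tau)$ is the load minus $g(U,\tau)$. Its *real slack* $s(U,\tau)$ is defined from $z$ instead. By Lemma 5,

$$|\sigma_\nu(U,\tau)-s(U,\tau)|\le\lambda.\tag{6}$$

Inserting a link does not change the load of any surviving cut. The cut of a link has the same load at both ends of the link, and we maintain the *link equations*

$$\sigma(X_e,\tau_e)=-t_e.\tag{7}$$

In (7), each variable has coefficient $1$ on the links it traverses forward and $-1$ on those it traverses backward. So (7) is equivalent to flow conservation at the nodes, with integer supplies. In particular, no node has exactly one end of a fractional variable.

Let $\Lambda$ be a sufficiently large constant multiple of $\ell\lambda$, and put $\varphi(i)=\Lambda(1+\frac12+\dots+\frac1i)$. Then $\varphi$ is concave, $\varphi(n)=O(\ell^9)$, and

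$$\varphi(j)-\varphi(i)\ge\Lambda(j-i)/j\qquad(i\le j).\tag{8}$$

A link is either *ordinary* or part of a *barrier*. A barrier is a pair of consecutive links with the same set and opposite signs. The *excess* of an ordinary link is $t_e-\varphi(|X_e|)$. For a cut $(U,\tau)$ of $\nu$, consider the highest ordinary links of sign $\tau$ that lie below $\nu$ and within $U$. Let $\gamma_\nu(U,\tau)$ be the maximum of $0$ and their excesses.

We impose three rules on the cuts of each node $\nu$.

**(R1)** $\sigma_\nu(U,\tau)\ge-\varphi(|U|)-\gamma_\nu(U,\tau)$.

**(R2)** If the link $e$ above $\nu$ is ordinary, then $\sigma_\nu(U,\tau_e)\ge-t_e$.

**(R3)** $\sigma_\nu(U,+)+\sigma_\nu(U,-)\ge-2\varphi(|U|)+13\lambda$.

Rule (R1) is waived for a cut carried by an ordinary link. If $U$ has a barrier, then (R3) is waived for $U$, and (R1) applies to $U$ only at the node above all links with set $U$.

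One potential controls both the cost and the levels. Let $y^0$ minimize $c$ over $[0,1]^m$, and put $\theta=\lambda/(4\varphi(n))$. Let $H(t)$ interpolate $(1+\theta)^t$ linearly between consecutive integers. For an ordinary link $e$, let $w_e=|X_{e'}|-|X_e|$, where $e'$ is the next ordinary link of the same sign above $e$. If there is none, let $w_e=n-|X_e|$. Define

$$\Psi=\sum_{e\text{ ordinary}}w_e\,H(t_e)\exp(-\theta\varphi(|X_e|)),\qquad \Theta=\frac{cz-cy^0}{cy-cy^0}+\frac{\Psi}{8mn^2}.$$

If $cy=cy^0$, then $c=0$ and we omit the first term. The algorithm is as follows.

1. Start with one node and $z=(1-1/m)y+y^0/m$. Every slack is at least $-1$, so all rules hold.
2. Apply the following operations for as long as possible.
   - If (R3) is tight, insert a barrier for $U$. If $U$ has an ordinary link, put the barrier directly below it.
   - If (R1) or (R2) is tight for a cut not carried by an ordinary link, insert an ordinary link for it.
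   - If (R2) is tight for the cut of an ordinary child link, merge its level variable with $t_e$, if they are distinct.

   A new link gets a new level variable satisfying (7). A level variable passing through the split node is first divided into two copies, one below and one above.
3. If all variables are integers, output $z$. Otherwise compute a direction $d$ and a step bound (see Lemma 7). Choose the sign of $d$ so that $\Theta$ does not increase. Move until a variable becomes an integer, a further rule becomes tight, or the step bound is reached. Return to Step 2.

No variable passes an integer during a move, so $\Theta$ is linear along it and the sign can be chosen.

**Lemma 6** *Step 2 preserves the rules, and the following hold throughout.*

*(a) $cz\le cy$, and every ordinary link has excess between $-1$ and $\lambda$.*

*(b) Every cut $(U,\tau)$ of a node has local slack at least $-\varphi(|U|)-O(\lambda)$. The cut of every link $e$ has local slack at most $-\varphi(|X_e|)+O(\lambda)$.*

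*(c) Each set carries at most one ordinary link, and the links sharing a level form a vertical path.*

**Proof:** We argue by induction over the execution, together with Lemma 7.

Consider the insertion of an ordinary link for $(X,\tau)$. Suppose first that (R1) is tight. Both $\varphi$ and $\gamma$ are monotone, so every cut of sign $\tau$ inside $X$ has slack at least that of $X$. This includes the cuts of ordinary child links, by the definition of $\gamma$. So (R2) holds in the new lower node. The new excess equals the old $\gamma(X,\tau)$, so (R1) is unchanged above.

Suppose instead that (R2) is tight. Then the lower node inherits (R2). The function $\gamma$ changes only for supersets of $X$ in the upper node, and for these (R2) implies (R1). The other operations impose no new restrictions.

(a) The level of an ordinary link starts at $\lfloor\varphi(|X_e|)\rfloor$ or more and never passes an integer. This gives the lower bound.

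For the upper bound, note that $H(t+\mu)\le H(t)\exp(\theta\mu)$ for $\mu\ge0$. A new ordinary link $e$ has excess at most the old $\gamma(X_e,\tau_e)$. If that is zero, its term in $\Psi$ is at most $n$. Otherwise let $e'$ attain the maximum in $\gamma$. The factor multiplying $w_e$ is at most the factor multiplying $w_{e'}$, and $w_{e'}$ drops by $w_e$. So each insertion raises $\Psi$ by at most $n$.

There are at most $2n$ such insertions, and initially $\Theta\le1-1/m$. Hence $\Theta<1$ always. Both its terms are nonnegative, so $cz\le cy$ and $\Psi\le8mn^2$. Since $H(t)\ge\exp((\theta-\theta^2)t)$ and $w_e\ge1$,

$$t_e\le(1+2\theta)\varphi(|X_e|)+O(\ell/\theta)\le\varphi(|X_e|)+\lambda/2+O(\ell^3).$$

This proves (a), provided the constant in $\lambda$ is large enough.

(b) For a set without a barrier, use (R1) and (a). When (R3) becomes tight for $U$, both slacks are at least $-\varphi(|U|)-\lambda$, and so both are at most $-\varphi(|U|)+14\lambda$. The barrier levels then move by less than 1. By (6), the local slacks of one cut at different nodes differ by at most $2\lambda$. This proves (b).

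(c) Two ordinary links on $U$ would have opposite signs. When the second was inserted, the two local slacks would sum to at most $-2\varphi(|U|)+2$. Rule (R3) excludes this. If (R3) has been waived, the argument in (b) shows that the sum is at least $-2\varphi(|U|)+13\lambda-8\lambda-2$, which also excludes it.

Finally, two children of $e$ cannot both share its level. One of them has size at most $|X_e|/2$, and this contradicts (a) and (8). □

## 5 Choosing a Direction

**Lemma 7** *In Step 3 we can find a nonzero direction, supported on the fractional variables and preserving (7), together with a step bound, such that (A) and (B) hold throughout. The total number of moves is polynomial.*

**Proof:** We use parameters $L=\Theta(\ell^2)$ and $C=\Theta(\ell^4)$, fixed below. A joint is *live* if both its pieces are fractional. A bundle is *open* if it has more than $L$ live joints. A live joint of an open bundle is *active*.

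Divide the open period of each bundle into *phases*. A phase that starts with $q$ live joints ends when fewer than $q/2$ remain, or when the bundle closes. For a joint $j$ that is live at the start of the phase, let $p_j$ be its outer value. Let $\xi_j$ be the change in (inner value minus outer value) since the phase began. We stop updating both quantities when $j$ ceases to be live. Dots denote derivatives along $d$.

Besides (7), we impose the following *side equations*.

**(E1)** For each open bundle, $\sum\xi_j\dot\xi_j=0$ and $\sum p_j\dot p_j=0$, summed over its live joints.

**(E2)** For each bundle, take the joints that ceased to be live while it was open, and hold their sum of $|\text{inner}-\text{outer}|$ constant. This is a linear condition, since one piece at each such joint is 0 or 1. Drop it once the bundle is closed and at most $L$ of these joints have a fractional piece.

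**(E3)** For each complete block, hold the sum of the outer values constant while more than $L$ of them are fractional.

Equation (E3) gives (B). For (A), associate with each current phase the quantities

$$Q(d)=\frac qC\sum\dot\xi_j^2,\qquad Q'(d)=\frac1q\sum\dot p_j^2.$$

Let $\psi$ be the sum of $h^2(Q-Q')$ over the moves $hd$ made so far in the phase. By (E1), the accumulated $h^2Q$ equals $(q/C)\sum\xi_j^2$, and the accumulated $h^2Q'$ is at most 1.

We shall ensure that no move increases $\sum\exp\psi$, summed over all phases begun so far. Then $-1\le\psi\le O(\ell)$. By Cauchy–Schwarz, $\sum|\xi_j|=O(\sqrt{C\ell})$ in each phase. A bundle has at most $\ell$ phases. Together with (E2), this bounds the sum in (A) by $O(\ell\sqrt{C\ell})+2L\le\beta$.

Let $b$ be the number of open bundles. An end of a fractional variable is *tied* if it is at an active joint, and *loose* otherwise. A node with a tied end is a *hub*. By Lemma 4(d) there are at most $3b$ hubs. Put

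$$R=\sum_\nu\max\{0,\ (\text{number of loose ends at }\nu)-2\},$$

where the sum includes $*$.

At most $(\ell+3)b$ side equations involve an open bundle. Each of the others involves more than $L$ loose ends lying on at most three nodes, again by Lemma 4(d). At least $L/2$ of these lie at nodes with three or more loose ends. There are at most $3R$ such ends, and each occurs in at most $\ell+1$ equations. So if $L\ge24(\ell+1)$, there are at most $R/4$ side equations of this second kind.

*Case 1: $R>4(\ell+6)b$, or $b=0$.* Require the two pieces at every active joint to move equally. The number of fractional variables minus the number of active joints is half the number of loose ends. A node that is not a hub and has a fractional end has at least two loose ends. The solution space therefore has dimension at least

$$R/2-3b-(\ell+3)b-R/4.$$

This is positive unless $R=b=0$. In that case there are no side equations, and any cycle of fractional variables gives a direction. We have $Q=0$ for every phase, so no step bound is needed.

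*Case 2: $b\ge1$ and $R\le4(\ell+6)b$.* Call a node *plain* if it has exactly two fractional ends and both are loose. Join the fractional variables end to end at plain nodes and at active joints. This partitions them into open and closed *trails*. There are $O(\ell b)$ open trails, since at most $3R+6b$ loose ends lie at nodes that are not plain.

Send flow along a trail, allowing the amount to change only at joints. This respects conservation at the plain nodes. A joint pairs a head end with a tail end, so $|\dot\xi_j|$ is exactly the change in the amount at $j$. The other node equations and the side equations number $O(\ell b)$.

For each current phase choose a power of two $\omega$ with $\omega\le\exp\psi<2\omega$. There are $O(\ell)$ possible values of $\omega$. Give each active joint the *length* $1/q<1/L$ and the *weight* $\omega$ of its phase. The total length is at least $b/2$.

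Let $\kappa$ be a small constant divided by $\ell$. Greedily select, on each trail, disjoint intervals of consecutive joints with length between $\kappa$ and $2\kappa$. In each interval, the joints of some single weight $\omega$ have total length $\mu\ge\eta$, where $\eta=\Theta(\kappa/\ell)$. Take $L\ge8/\eta$.

Let $v$ measure the cumulative length of these joints along the interval. Send flow $\min\{v,\mu-v\}$ along the interval and zero elsewhere. Call this a *test vector*. Its flow changes only at joints of the chosen weight, and by at most their length. Hence $\sum\omega Q\le\omega\mu/C$. Joints of this weight and of total length at least $\mu/4$ have flow at least $\mu/4$ on both sides, so $\sum\omega Q'\ge\omega\mu^3/64$. With $C=2^{10}/\eta^2$ we obtain

$$\sum\omega Q'\ge16\sum\omega Q.\tag{9}$$

On a closed trail of positive length that contains no selected interval, take a constant flow as the test vector. It also satisfies (9).

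There are at least $b/(8\kappa)-O(\ell b)$ test vectors. For a small enough constant in $\kappa$, this exceeds the number of remaining equations. So some nonzero combination $d$ of the test vectors satisfies them all. No variable or active joint is touched by two test vectors, so $d$ satisfies (9).

Scale $d$ so that $\|d\|_\infty=1$, and take the step bound $1/(2m)$. Then $h^2Q,h^2Q'\le1$, and

$$\exp\big(h^2(Q-Q')\big)\le1+2h^2Q-h^2Q'/2.$$

The change in $\sum\exp\psi$ is at most $h^2(4\sum\omega Q-\frac12\sum\omega Q')\le0$, as required.

It remains to count the moves. Only polynomially many variables and links are ever created, so only polynomially many moves end at an integer or at a tight rule. Every test vector has at least half its maximum on the outer piece of some active joint. Thus a move that reaches the step bound adds $\Omega(m^{-3})$ to the accumulated $h^2Q'$ of some phase. There are polynomially many of these moves as well. □

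**Running time.** Along a direction, the order of the excesses and zero changes polynomially often. Between these changes every rule is linear in the step length. On the cuts of a node that contain a fixed part, each rule asks for a submodular function to be nonnegative. A cut that is waived, or on which (R2) is an identity, consists of one part or of all parts. We check cuts of these two forms individually, and exclude them from the minimization by fixing two parts inside and one outside. The first tight rule can therefore be found by submodular minimization and binary search.

To bound the bit sizes, round the coefficients of (E1), and evaluate the exponentials, to a sufficiently small inverse-polynomial relative or absolute error. Over polynomially many moves this changes only the constants in Lemma 7, and it adds less than $1/(2m)$ to $\Theta$. Each direction then has polynomial size, independently of the current point. Each move multiplies a common denominator of the variables by an integer of polynomial bit length. So the algorithm runs in oracle-polynomial time.

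## 6 The Cut Constraints

At termination $z\in\{0,1\}^m$ and $cz\le cy$. It remains to bound the real slack of the cuts that cross the tree.

Fix a cut $(U,\tau)$. A set $X$ is *split* if $\emptyset\ne U\cap X\ne X$. If $X_e$ is split, the *trace* on $e$ is $(U\cap X_e,\tau_e)$ when $\tau_e=\tau$, and $(X_e\setminus U,\tau_e)$ otherwise. A trace induces the same traces on lower links as $(U,\tau)$ does.

For $U\subseteq X_\nu$, the *closure* of $(U,\tau)$ at $\nu$ is obtained by adding the split parts whose link has sign $\tau$ and deleting the other split parts. The closures of $(U,\tau)$ and $(X_\nu\setminus U,-\tau)$ are complementary in $X_\nu$.

Call a split set $X$ *good* if it carries only one link, and the closure of the trace at the node below this link has more than $0.9|X|$ vertices. Such a link is ordinary.

**Lemma 8** *Let $\nu$ be the lowest node with set $X_\nu$, let $U\subseteq X_\nu$, and let $g(U,\tau)$ be finite. Supp that every split set of a link below $\nu$ is good. Then*

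$$s(U,\tau)\ge-\varphi(\rho)-O(\ell\lambda).$$

*Here $\rho$ is the size of the closure at $\nu$ if that is nonempty, and $1\le\rho\le0.1|X_\nu|$ otherwise. The implicit constant does not depend on $\Lambda$.*

**Proof:** By symmetry take $\tau=+$. If the closure at $\nu$ is empty, then $U$ lies within split negative children. In that case descend into the smallest of them, restrict $U$ to it, and repeat. We eventually reach a node $\nu_0$ with a nonempty closure $U_0$. Put $\rho=|U_0|$. If we descended at all, goodness and complementarity give $\rho\le0.1|X_\nu|$.

Call the nodes that we left in this process *descent nodes*, and the links that we followed *descent links*. Let $\mathcal S$ be the set of all other split links below $\nu$. For $e\in\mathcal S$, let $C_e$ be the closure of its trace.

Apply (4) and (5) from the top down. At each node, first add the split children of the current sign, and then remove those of the opposite sign, except for a child into which we descend. The current set never becomes empty. We obtain

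$$g(U,+)\le g(U_0,+)+\sum_{e\in\mathcal S}\big(g(C_e,\tau_e)-g(X_e,\tau_e)\big).$$

Let $M$ be the right side with $g$ replaced by the local loads. By (R2), (7) and Lemma 6(b),

$$g(U,+)\le M+\varphi(\rho)+O(\lambda).\tag{10}$$

We show that $M\le z[U]+O(\ell\lambda)$. Signed arcs are modular, so they contribute equally to $M$ and $z[U]$.

Let $K$ be the subtree consisting of $\nu$ and the lower ends of the split links below it. At each node of $K$, label the branches as follows.

- An unsplit part has label 1 exactly when it lies in $U$.
- A branch across a link of $\mathcal S$ has label 1 exactly when it is the source side of that link.
- A branch across a descent link, or above $\nu$, has label 0.

At a descent node all labels are 0. At any other node of $K$, the branches labelled 1 form the source side of the closure evaluated there.

Intersect each segment with $K$, and break it at descent links into *stretches*. Suppose that a stretch comes from a branch labelled $\alpha$ and goes to a branch labelled $\alpha'$. Its coefficient in $M$ is $\alpha(1-\alpha')$ if it has one node. If it has more, its coefficient is $\alpha-\alpha'$, because each interior node contributes $1$ and each link contributes $-1$.

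A positive coefficient thus requires $\alpha=1$ and $\alpha'=0$. A stretch that begins at a backward link of $\mathcal S$ has $\alpha=0$, and one that ends at such a link has $\alpha'=1$. Hence an arc has at most one positive stretch. If it has one, this is its first stretch, its tail lies in $U$, and one of two cases applies.

*(i) The stretch ends at a descent link or at the link above $\nu$.* Its last node has a branch labelled 1, so that node is $\nu_0$. By Lemma 5, replacing all these pieces and pools by real values changes $M$ by at most $\lambda$.

If the head of such an arc is outside $U$, the arc is counted in $z[U]$. Otherwise its head lies in a split negative child of a descent node, other than the child into which we descended. The stretch of its top segment that starts at this node has $\alpha=0$, $\alpha'=1$ and at least two nodes. Its coefficient $-1$ cancels the positive term, up to the error of its piece. At most $\log_2n$ descent nodes have two split children, because we always chose the smallest. These errors therefore total at most $\ell\lambda$.

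*(ii) The stretch ends at an unsplit part outside $U$.* Then the arc leaves $U$, and the stretch is the whole of its path within $K$. In particular it belongs to the top segment, which is never pooled. We need only bound the error when this piece is not real.

Such a piece lies on the inner side of a head joint of a negative chip, or of a tail joint of a positive chip. Consider the first possibility. Let $e$ be the last negative link that the arc traverses backward, and let $e'$ be the first negative link above its path. These are consecutive links of one spine.

Suppose that $e'\in\mathcal S$. The part below $e'$ that contains $X_e$ has more than $0.1|X_{e'}|$ vertices, so by goodness it lies in $C_{e'}$. It contains the tail of the arc, which is in $U$. It must therefore be a split negative child, namely $e$ itself. Then the arc traverses a link of $\mathcal S$ backward, a contradiction.

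So $e'\notin\mathcal S$. This forces $e'$ to be the first negative link above $\nu_0$. All the pieces in question thus pass through one node, the one just above $e$, and their total error is at most $\lambda$. For tail joints of positive chips, the same argument shows that $e'$ is the first positive link above $\nu$. This gives a further error of at most $\lambda$.

All remaining coefficients are nonpositive, and pieces and pools are nonnegative. Hence $M\le z[U]+O(\ell\lambda)$, and the lemma follows from (10). □

**Proof of Theorem 3:** Say that $U$ *crosses* $X$ if $U\cap X$, $U\setminus X$ and $X\setminus U$ are all nonempty. Choose a cut $(U,\tau)$ of minimum real slack and, subject to this, crossing as few of the sets $X_e$ as possible.

If $U$ crosses $X_e$, then both $U\cup X_e$ and $U\setminus X_e$ cross fewer members of the laminar family, by the standard uncrossing argument (see [8]). Real slacks satisfy the reverses of (4) and (5). Our choice of $U$ and Lemma 6(b) therefore give

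$$s(\text{trace on }e)<s(X_e,\tau_e)\le-\varphi(|X_e|)+O(\lambda).\tag{11}$$

Let $\nu$ be the lowest node whose set contains $U$. Every split set $X$ of a link below $\nu$ is crossed by $U$. We show by induction on $|X|$ that it is good.

Apply Lemma 8, at the lowest node with set $X$, to the trace on any link with this set. With (11), this gives $\varphi(|X|)-\varphi(\rho)=O(\ell\lambda)$. By (8) and the choice of $\Lambda$, we have $\rho>0.9|X|$. So the closure of the trace has more than $0.9|X|$ vertices. If $X$ had a barrier, this would hold for both signs, which is impossible because the two closures are complementary. Thus $X$ is good.

Lemma 8 now applies to $(U,\tau)$ itself, and gives

$$s(U,\tau)\ge-\varphi(n)-O(\ell\lambda)=-O(\ell^9).\qquad\square$$

We have not tried to optimize the exponent 9. The theorem says nothing about requirements below $\Delta$. In particular, it does not give a constant-factor approximation that meets a fixed requirement $k\ge2$ exactly. We leave open whether the additive loss can be reduced to $O(\log k)$, or to a constant as in undirected graphs.
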